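# The Worst-Case Size of the Sign-Changes Test for Matching Estimators with Few Treated Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sign-changes test of Ferman (2021) for matching on $M$ nearest neighbors, with a fixed number $N_1$ of treated observations, a diverging number of controls, and continuous outcomes. Suppose that errors and treatment effects are each symmetrically distributed. At any nominal level $\alpha$ at which the test can reject, its worst-case size is then of exact order $\alpha^{\log_2(4/3)}$, so the test is not valid under this assumption. Suppose instead that the treatment shifts the conditional outcome distribution by a constant, with no restriction on skewness. The exact order is then $\alpha^{\log_2(1+1/M)}$. In both cases the upper and lower bounds match up to constants that do not depend on $N_1$. The lower bounds are explicit, and they are exact for the smallest $N_1$ at which rejection is possible. No other test statistic that is monotone in the signs improves the exponents. The upper bounds follow from a new inequality for the sign-changes $p$-value of independent completely mixable random variables.

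*Keywords:* matching, few treated units, randomization tests, size distortion, complete mixability

*JEL Codes:* C12; C14; C21

## 1 Introduction

Matching is often used when a handful of treated units can be compared with a large pool of controls. Normal approximations are unreliable in that case. Ferman (2021) proposes to form one contrast between each treated unit and its $M$ nearest neighbors, and to obtain critical values by changing the signs of these contrasts. The test builds on Canay, Romano and Shaikh (2017). Alvarez, Ferman and Wüthrich (2025) survey it together with related methods.

For a fixed number $N_1$ of treated units, Ferman's Proposition 4.1 states that the test is valid if the errors are symmetric given the covariates and the conditional treatment effect is symmetrically distributed. (Numbering refers to his March 2021 draft.) His simulations also suggest that asymmetry matters little unless it is strong and $N_1$ is very small. This raises the question of what the best possible guarantee for the test is.

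We answer this question, up to constants, in two models from that paper. The first is the symmetry model just described. The second is the homogeneous-effects model that Ferman uses for a permutation test, which coincides with the sign-changes test when $M=1$. Let outcomes be continuous and let the number of controls diverge. Whenever the test can reject at nominal level $\alpha$, its worst-case size satisfies
$$
(\alpha/4)^{\gamma}\le \text{size}\le C\alpha^{\gamma},\qquad
\gamma=\begin{cases}\log_2(4/3)\approx 0.415&\text{under symmetry,}\\ \log_2(1+1/M)&\text{under homogeneous effects.}\end{cases}
$$
The constant $C$ depends only on $\gamma$.

The lower bound shows that Ferman's Proposition 4.1 does not hold as stated. The two symmetry conditions do not make the contrasts symmetric when the error variance moves with the treatment effect. With normal errors and ten treated units, the rejection rate of a 5% test can come arbitrarily close to 22.9%. Under homogeneous effects, the exponent shows how robustness to skewness is lost as matches are added.

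The upper bound is the harder result. It shows that both models still limit the distortion, for every $N_1$ and with no bound on moments. In both models a contrast is distributed as a randomly chosen entry of a vector whose entries sum to zero. Such laws are called completely mixable (Wang and Wang, 2011; Puccetti et al., 2019). We find the exact order of the worst-case lower tail of the sign-changes $p$-value for independent variables of this kind.

Earlier work treats asymmetry in other ways. Romano (1990) proves large-sample validity for a fixed distribution, and Kashlak (2022) gives error bounds that depend on moments. A zero mean alone permits no useful uniformly valid test (Bahadur and Savage, 1956; see also Dutz and Zhang, 2025). Closest to our inequality, Pinelis (2007) bounds the tails of sums and self-normalized sums of variables with bounded asymmetry. The randomization critical value, in contrast, is a function of the data, and the worst case below depends on this feature. Sudijono, Dobriban and Tchetgen Tchetgen (2026) show that, with binary outcomes and exchangeable designs, one-sided Fisher randomization tests lose at most a factor of two under the weak null. In our setting the loss is in the exponent. We know of no earlier result giving these exponents.

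Section 2 describes the two models and the test. Section 3 presents the bounds. Section 4 asks whether another statistic or nominal level helps, and Section 5 concludes. Proofs are in the Appendix.

## 2 Setting and Notation

Let $W\in\{0,1\}$ be the treatment, $Y(0)$ and $Y(1)$ the potential outcomes, $Y=Y(W)$ the observed outcome, and $X$ a vector of covariates. Let $F_w(\cdot\mid x)$ be the law of $Y$ given $X=x$ and $W=w$, and let $\mu_w(x)$ be its mean. The parameter of interest is $\tau=\mathbb E[Y(1)-Y(0)\mid W=1]$.

**Assumption 2.1 (Sampling and identification).**

1. We observe independent random samples of $N_1$ treated and $N_0$ control units.
2. The potential outcomes are integrable, and $Y(0)$ is independent of $W$ given $X$.
3. In each group $X$ has a density, and the supports satisfy $\mathbb X_1\subseteq\mathbb X_0$.
4. The laws $F_w(\cdot\mid x)$ have no atoms, and $x\mapsto F_0(\cdot\mid x)$ is weakly continuous on $\mathbb X_0$.

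The next two conditions are Ferman's Assumptions 4.1 and B.1.

**Assumption 2.2 (Symmetry).** For $w\in\{0,1\}$ and $x\in\mathbb X_1$, $F_w(\cdot\mid x)$ is symmetric about $\mu_w(x)$. Among the treated, $\mu_1(X)-\mu_0(X)$ is symmetric about $\tau$.

**Assumption 2.3 (Homogeneous effects).** For $x\in\mathbb X_1$, $F_1(\cdot\mid x)$ is $F_0(\cdot\mid x)$ shifted by $\tau$.

We test $H_0:\tau=\tau_0$. Let $\mathcal P_S$ be the set of null distributions satisfying Assumptions 2.1 and 2.2. Let $\mathcal P_H$ be the set of those satisfying Assumptions 2.1 and 2.3.

Write $n=N_1\ge2$. Let $\mathcal J_M(i)$ index the $M$ controls closest to treated unit $i$ in a fixed Euclidean metric. The contrasts are
$$
\hat\tau_i=Y_i-\frac1M\sum_{l\in\mathcal J_M(i)}Y_l-\tau_0,\qquad i=1,\dots,n,
$$
and $S=(\hat\tau_1,\dots,\hat\tau_n)$. The test computes the absolute $t$-statistic for all $2^n$ sign changes of $S$. It rejects if the observed value strictly exceeds the $\lceil 2^n(1-\alpha)\rceil$-th smallest of them.

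It is convenient to use subset sums, as in Hartigan (1969). For $x\in\mathbb R^n$, define
$$
p(x)=2^{-n}\,\#\Big\{A\subseteq\{1,\dots,n\}:\sum_{i\in A}x_i\le0\Big\},
$$
where the empty set is counted. Sign changes preserve $\sum x_i^2$, so the $t$-statistic orders them by the absolute value of the sum. Changing the signs in $A$ lowers the sum by $2\sum_{i\in A}x_i$. Hence $p$ is the one-sided randomization $p$-value, and
$$
\text{the test rejects}\iff p(S)\le\alpha/2\ \text{ or }\ p(-S)\le\alpha/2. \tag{1}
$$
Since $p\ge2^{-n}$, rejection is possible only if $\alpha\ge2^{1-n}$. The worst-case size over a model $\mathcal P$ is
$$
\operatorname{Size}_n(\alpha;\mathcal P)=\sup_{P\in\mathcal P}\ \limsup_{N_0\to\infty}\ P(\text{the test rejects}).
$$
Ferman's adjustment for shared neighbors does not affect this quantity, because the probability of a shared neighbor tends to zero.

## 3 Worst-Case Size

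We treat the two models together by setting
$$
m=4\ \text{ for }\mathcal P_S\ \text{(for every }M),\qquad m=M+1\ \text{ for }\mathcal P_H,
$$
and
$$
r=m-1,\qquad q=r/m,\qquad \gamma=\log_2(1/q).
$$
Let $\beta(l)$ be the number of ones in the binary expansion of the integer $l$. With $j=\lfloor 2^{n-1}\alpha\rfloor$, define
$$
\Lambda_{n,m}(\alpha)=m^{-n}\sum_{l=0}^{j-1}\big(r^{\,n-\beta(l)}+r^{\,\beta(l)}\big).
$$

**Proposition 3.1.** *Let $\mathcal P$ be $\mathcal P_S$ or $\mathcal P_H$, and let $n\ge2$ and $2^{1-n}\le\alpha<1$.*

1. *$\operatorname{Size}_n(\alpha;\mathcal P)\ge\Lambda_{n,m}(\alpha)\ge(\alpha/4)^\gamma$.*
2. *If $\alpha<2^{2-n}$, then $\operatorname{Size}_n(\alpha;\mathcal P)=\Lambda_{n,m}(\alpha)=q^n+(1-q)^n$.*
3. *$\operatorname{Size}_n(\alpha;\mathcal P)\le C_m\alpha^\gamma$, where $C_m$ depends only on $m$.*

Table 1 evaluates the lower bound at conventional levels.

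**Table 1: The bound $\Lambda_{n,m}(\alpha)$**

| Model | $\gamma$ | 10% test, $N_1=5$ | 10% test, $N_1=10$ | 5% test, $N_1=6$ | 5% test, $N_1=10$ |
|---|---|---|---|---|---|
| Symmetry, any $M$ | 0.415 | 0.238 | 0.309 | 0.178 | 0.229 |
| Homogeneous, $M=1$ | 1 | 0.063 | 0.100 | 0.031 | 0.049 |
| Homogeneous, $M=2$ | 0.585 | 0.136 | 0.191 | 0.089 | 0.124 |
| Homogeneous, $M=4$ | 0.322 | 0.328 | 0.404 | 0.262 | 0.321 |
| Homogeneous, $M=10$ | 0.138 | 0.621 | 0.682 | 0.564 | 0.620 |

*Note: Entries are rounded. The columns with $N_1=5$ and $N_1=6$ are exact worst-case sizes. The others are lower bounds.*

### 3.1 The lower bound

As $N_0\to\infty$, the contrasts converge in distribution to independent copies of
$$
\kappa=V_0-\frac1M\sum_{l=1}^MV_l-\tau_0. \tag{2}
$$
Here $X$ is drawn from the treated population. Given $X$, the variables $V_0\sim F_1(\cdot\mid X)$ and $V_1,\dots,V_M\sim F_0(\cdot\mid X)$ are independent.

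A simple case shows why Assumption 2.2 does not make $\kappa$ symmetric. Let $\tau_0=0$, and let the effect be $+1$ for half of the population and $-1$ for the other half. Let the errors be normal, and let $\kappa$ have standard deviation $0.5$ in the first half and $5$ in the second. Then $\Pr(\kappa>0)=[\Phi(2)+\Phi(-0.2)]/2\approx0.699$. With five treated units, the 10% test rejects when all signs agree, which has probability about $0.169$.

The proof uses two families indexed by $t>0$. In both, $X$ is uniform on $[-1,1]$ in each group.

**Example S.** Let $Y(0)$ and $\zeta$ be independent standard normal variables, independent of $(X,W)$. Set
$$Y(1)=\tau_0+\sinh(tX)+te^{-tX}\zeta.$$
This distribution belongs to $\mathcal P_S$.

**Example H.** Let $U$ be uniform on $[0,1]$ and independent of $(X,W)$. Set $Y(0)=-e^{tU}$ and $Y(1)=Y(0)+\tau_0$. This distribution belongs to $\mathcal P_H$.

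For large $t$, each contrast is positive with probability close to $q$, nearly independently of its magnitude. With high probability, each magnitude also exceeds the sum of all smaller ones. The signs, ordered by magnitude, are then the binary digits of $p-2^{-n}$. Each additional leading positive sign halves the $p$-value but costs only a factor $q=2^{-\gamma}$ in probability.

**Remark 3.1.** Both examples have smooth conditional means and variances and finite moments of all orders. Adding Ferman's other regularity conditions therefore leaves Proposition 3.1 unchanged. There is no conflict with his large-$N_1$ result (his Proposition 4.2), which holds the distribution fixed. Our $t$ may depend on $N_1$.

**Remark 3.2.** Write $\kappa=D+e$, where $D=\mu_1(X)-\mu_0(X)-\tau$. The conclusion of Ferman's Proposition 4.1 is restored if $(D,e)$ and $(-D,-e)$ have the same law. Under Assumption 2.2, this holds if effects are constant or if the errors are independent of $X$. The errors in his simulations of the symmetry conditions are independent of $X$, which explains why the problem does not appear there.

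### 3.2 The upper bound

Call a random variable *$m$-mixable* if it has the law of $T_I$, where $T\in\mathbb R^m$ is a random vector with $T_1+\dots+T_m=0$, and $I$ is uniform on $\{1,\dots,m\}$ and independent of $T$. This is complete mixability with center zero (see Puccetti et al., 2019, Proposition 2.1 of the arXiv version). For $m=2$ it means symmetry about zero.

Lemma A.1 shows that $\kappa$ is $m$-mixable in both models. Under symmetry, the four entries correspond to the two signs of the effect and the two signs of the error. Under homogeneous effects, the $M+1$ entries correspond to the members of the matched set. Part 3 of Proposition 3.1 then follows from the next inequality.

**Proposition 3.2.** *For each $m\ge2$ there is a constant $C_m'$ with the following property. If $Z_1,\dots,Z_n$ are independent and $m$-mixable, not necessarily with the same law, then*
$$
\Pr\big(p(Z_1,\dots,Z_n)\le a\big)\le C_m'\,a^{\gamma}\qquad\text{for all }n\ge1\text{ and }a>0,
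$$
*where $\gamma=\log_2\frac{m}{m-1}$.*

To see the idea, condition on the zero-sum vectors and consider the one that contains the most negative entry. With probability $q$ that entry is not drawn. Removing the variable at most doubles the $p$-value, and $q\,2^\gamma=1$, so this case reproduces the bound with no loss.

Now suppose the entry is drawn. If many other large negative entries are also drawn, an exponential bound applies. If few are, the most negative entry can be combined with many sets of $r$ other observations to give a nonpositive sum. This case contributes a relative error of order $\log(1/a)^{-0.9r\gamma}$. For $m\ge3$ we have $0.9\,r\gamma>1$, so the errors are summable as $a$ is repeatedly halved. This is why the bound has no logarithmic factor.

**Remark 3.3.** Proposition 3.2 is a finite-sample result. For example, it applies to experiments that randomly treat one unit in each of $n$ independent strata of size $M+1$, when the effect is constant and the potential outcomes are arbitrary fixed numbers.

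## 4 Comparing Alternative Inference Methods

One might try to remove the distortion by using ranks or truncated contrasts. The exponent cannot be improved in this way.

**Proposition 4.1.** *Let $a\in(0,1)$, and let $\mathcal R\subseteq\mathbb R^n$ be a Borel set with two properties.*

1. *A point of $\mathcal R$ remains in $\mathcal R$ when a negative coordinate is replaced by its absolute value.*
2. *For Lebesgue-almost every $x$, at least $a2^n$ of the sign changes of $x$ lie in $\mathcal R$.*

*Then any test that rejects whenever $S\in\mathcal R$ has worst-case size at least $a^\gamma$, over $\mathcal P_S$ and over $\mathcal P_H$ with their respective values of $\gamma$.*

This covers the upper tail of any nonrandomized sign-changes test based on $\sum_i\operatorname{sign}(x_i)\psi_i(|x_1|,\dots,|x_n|)$ with nonnegative scores $\psi_i$. The number $a$ is the one-sided level that the test attains under symmetric contrasts. By Proposition 3.2, Ferman's statistic has the smallest worst-case size in this class, up to a constant factor.

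A second option is to lower the nominal level to some $\alpha'$. By Proposition 3.1, size at most $\alpha$ for every $N_1$ requires $\alpha'\le4\alpha^{1/\gamma}$, and $\alpha'=(\alpha/C_m)^{1/\gamma}$ is enough. Under symmetry the nominal level must therefore be of order $\alpha^{2.409\ldots}$.

For a given $N_1=n$, some nominal level gives a valid test that can reject if and only if $q^n+(1-q)^n\le\alpha$. At 5%, this requires 11 treated units under symmetry. Under homogeneous effects it requires 6, 8, 14 and 32 units for $M=1,2,4$ and $10$. A researcher who accepts Assumption 2.3 can avoid this cost by using one match or Ferman's permutation test.

## 5 Conclusion

With continuous outcomes, a fixed number of treated units and many controls, the worst-case size of the sign-changes test is of the order of a power of its nominal level, whenever the test can reject. The power is $\log_2(4/3)$ when effects and errors are separately symmetric, and $\log_2(1+1/M)$ when effects are homogeneous.

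Our proof gives a constant $C_m$ that is far too large for numerical calibration. We also do not know whether $\Lambda_{n,m}(\alpha)$ is the exact size when $m\ge3$ and $\alpha\ge2^{2-n}$. A positive answer would give exact corrected levels for every $N_1$.

## References

Alvarez, L., Ferman, B. and Wüthrich, K. (2025). Inference with few treated units. arXiv:2504.19841.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27, 1115–1122.

Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica*, 85, 1013–1030.

Dutz, D. and Zhang, X. (2025). Limitations of randomization tests in finite samples. arXiv:2512.07099.

Ferman, B. (2021). Matching estimators with few treated and many control observations. arXiv:1909.05093, draft of March 2021.

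Grimmett, G. (1999). *Percolation*, 2nd edition. Springer.

Hartigan, J. A. (1969). Using subsample values as typical values. *Journal of the American Statistical Association*, 64, 1303–1317.

Kashlak, A. B. (2022). Asymptotic symmetry and group invariance for randomization. arXiv:2211.00144.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *Journal of the Royal Statistical Society, Series B*, 86, 586–622.

Pinelis, I. (2007). Exact inequalities for sums of asymmetric random variables, with applications. *Probability Theory and Related Fields*, 139, 605–635.

Puccetti, G., Rigo, P., Wang, B. and Wang, R. (2019). Centers of probability measures without the mean. *Journal of Theoretical Probability*, 32, 1482–1501. arXiv:1704.02660.

Romano, J. P. (1990). On the behavior of randomization tests without a group invariance assumption. *Journal of the American Statistical Association*, 85, 686–692.

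Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.

Wang, B. and Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis*, 102, 1344–1360.

## Appendix: Proof of Main Results

### A.1 Lemmas

The first two lemmas concern the matching model. The convergence in Lemma A.1 is due to Ferman (2021, Proposition 3.1), and we include a short proof.

**Lemma A.1.** *Under Assumption 2.1, with $n$ fixed and $N_0\to\infty$, $S$ converges in distribution to a vector $\boldsymbol\kappa$ of independent copies of (2). The probability of (1) converges to the probability of the same event for $\boldsymbol\kappa$. In $\mathcal P_S$ and $\mathcal P_H$, $\kappa$ is $m$-mixable.*

*Proof.* Almost surely, the treated covariates are distinct points of $\mathbb X_0$. The $M$ nearest neighbors of each converge to it, so the matched sets are eventually disjoint. Given all covariates, the outcomes are independent. Weak continuity of $F_0(\cdot\mid x)$ and bounded convergence give the first claim.

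Since $\kappa$ has no atoms, all nonempty subset sums of $\boldsymbol\kappa$ are nonzero almost surely. Thus $p$ is locally constant at $\pm\boldsymbol\kappa$, which gives the second claim.

In $\mathcal P_S$, write $\kappa=D+e$ as in Remark 3.2. The variable $D$ is symmetric. The error $e$ is symmetric given $X$, so its conditional law $\nu_D$ given $D$ is symmetric. Draw $D$, and then draw $e_+\sim\nu_D$ and $e_-\sim\nu_{-D}$. The entries of
$$(D+e_+,\ D-e_+,\ -D+e_-,\ -D-e_-)$$
sum to zero, and each has the law of $\kappa$.

In $\mathcal P_H$, the variables $V_0-\tau_0,V_1,\dots,V_M$ are exchangeable. Subtract from each the average of the other $M$. The resulting $M+1$ variables sum to zero, and each has the law of $\kappa$. ∎

**Lemma A.2.** *In Examples S and H, as $t\to\infty$, the pair $(\operatorname{sign}\kappa,\ t^{-1}\log|\kappa|)$ converges in total variation to a pair $(\sigma,R)$ of independent variables. Moreover, $\Pr(\sigma=1)=q$ and $R$ has a density.*

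*Proof.* In Example S, $\kappa=\sinh(tX)+te^{-tX}\zeta-\zeta'$, where $\zeta'\sim N(0,1/M)$ is independent of $(X,\zeta)$. Let $R=|X|$, and condition on $(\operatorname{sign}X,\zeta,\zeta')$, which is independent of $R$. Set $b_t=1/2$ if $X>0$ and $b_t=t\zeta-1/2$ if $X<0$.

In Example H, $\kappa=-e^{tU_0}+M^{-1}\sum_{l=1}^Me^{tU_l}$. Let $R=\max_lU_l$, and condition on the ratios $(U_l/R)_{l=0}^M$, which are independent of $R$. Set $b_t=-1$ if $U_0=R$ and $b_t=1/M$ otherwise.

In both cases, for almost every value of the conditioning variables and all large $t$,
$$\kappa=b_te^{tR}\,(1+\delta_t(R)),$$
where $\delta_t$ and its derivative tend to zero uniformly on compact subsets of $(0,1]$. Also $t^{-1}\log|b_t|\to0$, and the sign of $b_t$ is eventually a constant $\sigma$. This sign is positive with probability $3/4$ in Example S and $M/(M+1)$ in Example H.

On these compact sets, the map $R\mapsto t^{-1}\log|\kappa|$ therefore converges to the identity in $C^1$. The density of $R$ is continuous on $(0,1)$. A change of variables and Scheffé's lemma give conditional convergence in total variation. Integrating over the conditioning variables completes the proof. ∎

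The remaining lemmas are used for Proposition 3.2, and assume $m\ge3$. Then $\gamma<1$. Since $(1+1/r)^r$ increases in $r$,
$$
r\gamma\ge2\log_2(3/2)>1.169. \tag{3}
$$
The letters $c$ and $C$ denote positive constants that depend only on $m$ and may change between occurrences. Define
$$
z(u)=\log\frac{2}{1+e^{-u}},\qquad v(u)=\frac{u^2e^u}{(1+e^u)^2},\qquad w(u)=\min(u^2,e^{-|u|}).
$$
Note that $z(u)\le\min(u/2,\log2)$ and $v(u)\le u^2e^{-|u|}\le1$.

In the next two lemmas, $(u_1,\dots,u_m)$ is a vector with zero sum whose smallest entry is $u_1=-d$. The index $I$ is uniform on $\{1,\dots,m\}$, $U=u_I$, and $J=\mathbf 1\{I=1\}$. Thus $\mathbb EU=0$ and $|U|\le rd$.

**Lemma A.3.** $\ \mathbb Ee^{\gamma z(U)}\le1-c\,\big[\mathbb Ew(U)+\min(d^2,e^{-\gamma d})\big]$.

*Proof.* Let $f(u)=(1+e^{-u})^{-\gamma}$ and $\Delta=r-\sum_lf(u_l)$. Since $2^\gamma=m/r$, we have $1-\mathbb Ee^{\gamma z(U)}=\Delta/r$.

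*Step 1.* We show that $g(a)=rf(a)+f(-ra)<r$ for $a>0$. The sign of $g'(a)$ is that of
$$
h(a)=\log\frac{f'(a)}{f'(-ra)}=-ma+(\gamma+1)\log\frac{1+e^{ra}}{1+e^{-a}}.
$$
We have $h(0)=0$, $h'(0)=m(\gamma-1)/2<0$, and $h'(\infty)=r\gamma-1>0$. The sign of $h''(a)$ is that of $r-\cosh(ra/2)/\cosh(a/2)$, which decreases from $r-1$ to $-\infty$.

So $h'$ first rises and then falls to a positive limit. It follows that $h'$, and therefore $h$, changes sign exactly once on $(0,\infty)$, from negative to positive. Thus $g$ strictly decreases and then strictly increases. The claim follows from $g(0)=g(\infty)=r$.

*Step 2.* We use the standard reduction for functions with one inflection point. Extend $\Delta$ continuously to the closure of the zero-sum hyperplane in $[-\infty,\infty]^m$, which is compact. A point of the closure that is not finite has a coordinate equal to $-\infty$. At such a point $\Delta\ge0$, with equality only if all other coordinates are $+\infty$. Call these equality points corners. At the origin, $\Delta=0$.

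Suppose $\Delta\le0$ at some finite nonzero point. Then $\Delta$ attains its minimum at a finite nonzero point, where all $f'(u_l)$ are equal. Now $f''$ is positive to the left of $\log\gamma<0$ and negative to its right. By the second-order condition, at most one coordinate is below $\log\gamma$. The other coordinates are equal, because $f'$ is strictly decreasing on $[\log\gamma,\infty)$. The point is therefore a permutation of $(-ra,a,\dots,a)$ with $a>0$, contradicting Step 1. Hence $\Delta>0$ except at the origin and the corners.

*Step 3.* Near the origin, $f''(0)<0$ gives $\Delta\ge c\sum u_l^2$, while the bracket in the lemma is at most $2\sum u_l^2$. Near a corner, let $a$ be the smallest of the $r$ large positive coordinates. Then $d\ge ra$, and by (3),
$$
\Delta\ge1-f(a)-f(-d)\ge\tfrac\gamma2e^{-a}-e^{-r\gamma a}\ge\tfrac\gamma4e^{-a},
$$
while the bracket is at most $2e^{-a}$. Outside these neighborhoods, $\Delta$ is bounded away from zero by compactness, and the bracket is at most $2$. ∎

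**Lemma A.4.** *There are $\eta,\varepsilon_0\in(0,1/4]$, depending only on $m$, such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $y=z+\varepsilon v$.*

*(a) $\mathbb Ee^{\gamma y(U)/2}\le\exp(-c\min(d^2,1))$.*

*(b) If $d\le1$, then $\mathbb Ee^{\theta y(U)}\le1$ for $0\le\theta\le\gamma+\eta$.*

*(c) If $d\ge1$, then $\mathbb Ee^{\gamma y(U)+\eta J}\le e^{\rho}$, where $\rho=C\exp(-\varepsilon^{-1/4}/2)$.*

*Proof.* (a) Let $\Xi=e^{\gamma z(U)/2}$. The events $\Xi\ge1$ and $\Xi\le e^{-\gamma d/4}$ each have probability at least $1/m$, so $\operatorname{Var}\Xi\ge c\min(d^2,1)$. Lemma A.3 gives $\mathbb E\Xi^2\le1$, and hence $\mathbb E\Xi\le1-c\min(d^2,1)$. Replacing $z$ by $y$ adds at most $C\varepsilon\,\mathbb Ev(U)\le C\varepsilon\min(d^2,1)$. Take $\varepsilon_0$ small.

(b) Consider the function $u\mapsto e^{(\gamma+\eta)y(u)}-e^{\gamma z(u)}-\eta u/2$. It vanishes at zero, as does its first derivative. On $[-r,r]$, its second derivative is at most $C(\eta+\varepsilon)$ in absolute value. By $\mathbb EU=0$ and Lemma A.3,
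$$\mathbb Ee^{(\gamma+\eta)y(U)}\le1-cd^2+C(\eta+\varepsilon)d^2\le1$$
for small $\eta$ and $\varepsilon_0$. Jensen's inequality covers smaller $\theta$.

(c) Since $z$ and $v$ are bounded above and $e^{\gamma z(-d)}\le2e^{-\gamma d}$,
$$e^{\gamma y(U)+\eta J}\le e^{\gamma z(U)}+C\varepsilon v(U)+C\eta e^{-\gamma d}.$$
Separating $|u|\le\varepsilon^{-1/4}$ from $|u|>\varepsilon^{-1/4}$ gives
$$\varepsilon v(u)\le\varepsilon^{1/2}w(u)+C\exp(-\varepsilon^{-1/4}/2).$$
For small $\eta$ and $\varepsilon_0$, Lemma A.3 absorbs the terms $C\varepsilon^{1/2}\mathbb Ew(U)$ and $C\eta e^{-\gamma d}$. ∎

The next lemma reverses the Chernoff bound for $p(x)$ by the usual exponential change of measure.

**Lemma A.5.** *For $x\in\mathbb R^n$, $\varepsilon>0$ and $y=z+\varepsilon v$,*
$$
\log\frac1{p(x)}\le\log2+\frac2\varepsilon+\sup_{\lambda>0}\sum_iy(\lambda x_i).
$$

*Proof.* Letting $\lambda\to0$ shows that the supremum is nonnegative. If no $x_i$ is negative, then $p(x)=2^{-\#\{i:x_i>0\}}$, and the claim follows by letting $\lambda\to\infty$. Assume now that some $x_i$ is negative.

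Let $\Sigma=\sum_i\xi_ix_i$, with $\xi_i$ independent Bernoulli$(1/2)$, so that $p(x)=\Pr(\Sigma\le0)$. Consider the probability measure with density $\exp(-\lambda\Sigma+\sum_iz(\lambda x_i))$. Under it, the $\xi_i$ are independent, and $\lambda\Sigma$ has mean and variance
$$A(\lambda)=\sum_i\frac{\lambda x_i}{1+e^{\lambda x_i}},\qquad V(\lambda)=\sum_iv(\lambda x_i).$$
By Chebyshev's inequality, the event $|\lambda\Sigma-A|\le\sqrt{2V}$ has probability at least $1/2$ under this measure. Hence, whenever $A+\sqrt{2V}\le0$,
$$
p(x)\ge\tfrac12\exp\Big(-\sum_iz(\lambda x_i)+A-\sqrt{2V}\Big).
$$
As $\lambda\to\infty$, $A+\sqrt{2V}\to-\infty$. If this quantity is negative for every $\lambda>0$, letting $\lambda\to0$ gives $p(x)\ge1/2$. Otherwise it vanishes at some $\lambda>0$, and there $-A+\sqrt{2V}=\sqrt{8V}\le\varepsilon V+2/\varepsilon$. ∎

For the last lemma, fix nonzero vectors $(x_{i1},\dots,x_{im})$, $i=1,\dots,n$, each with zero sum. Label them so that $x_{i1}=-d_i$ is the smallest entry of vector $i$ and $d_1\ge\dots\ge d_n>0$. For independent uniform indices $I_i$, let
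$$
Z_i=x_{iI_i},\qquad J_i=\mathbf 1\{I_i=1\}. \tag{4}
$$
Given $s>0$, set
$$K=\lfloor s/2\rfloor,\qquad b=\lceil s^{1/10}\rceil,\qquad B=\{J_1+\dots+J_K\ge b\}.$$

**Lemma A.6.** *There is $s_0$, depending only on $m$, such that for $s\ge s_0$ and $n\ge K$,*
$$\Pr\big(\{p(Z)\le e^{-s}\}\cap B\big)\le s^{-2}e^{-\gamma s}.$$

*Proof.* Throughout, $s$ is large in terms of $m$. Take $\varepsilon=s^{-1/20}$, and let
$$\Gamma(\lambda)=\sum_iy(\lambda Z_i),\qquad s'=s-2s^{1/20}-2.$$
If $p(Z)\le e^{-s}$, then $\sup_\lambda\Gamma(\lambda)>s'+1$ by Lemma A.5. Since $\Gamma(0)=0<s'$, this implies $\int_0^\infty\mathbf 1\{\Gamma\ge s'\}\,(\Gamma')_+\,d\lambda\ge1$. Let $\pi(\lambda)=\Pr(\{\Gamma(\lambda)\ge s'\}\cap B)$. By Tonelli's theorem and Hölder's inequality,
$$
\Pr\big(\{p(Z)\le e^{-s}\}\cap B\big)\le\int_0^\infty\pi(\lambda)^{1-1/s}\,\big\|\Gamma'(\lambda)_+\big\|_s\,d\lambda. \tag{5}
$$
Define
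$$
L=L(\lambda)=\#\{i:\lambda d_i\ge1\},\qquad \omega_L^2=\sum_{i>L}d_i^2,\qquad k(\lambda)=\sum_i\min(\lambda^2d_i^2,1)=L+\lambda^2\omega_L^2 .
$$

*Step 1: the probability in (5).* Suppose $L\ge K$. Apply Markov's inequality to $\exp(\gamma\Gamma+\eta\sum_{i\le K}J_i)$. Using Lemma A.4(c) for $i\le L$ and Lemma A.4(b) for $i>L$, we obtain
$$
\pi(\lambda)\le\exp\big(-\gamma s'-\eta b+\rho k(\lambda)\big). \tag{6}
$$
Suppose $L<K$, and apply Markov's inequality to $e^{(\gamma+\eta)\Gamma}$. Since $y\le1$, each factor with $i\le L$ has mean at most $e^{\eta+\rho}$. Each other factor has mean at most one. Thus
$$\pi(\lambda)\le\exp\big(-\gamma s'-\eta(s'-s/2)+\rho k(\lambda)\big).$$
Since $s'-s/2\ge b$, (6) holds in this case too.

Lemma A.4(a) and $s'>0$ also give $\pi(\lambda)\le e^{-ck(\lambda)}$. Take the geometric mean of this bound and (6), with weights $1/s$ and $1-1/s$. Because $\rho=o(1/s)$ and $s-s'=o(b)$, we get
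$$
\pi(\lambda)^{1-1/s}\le\exp\big(-\gamma s-\eta b/2-ck(\lambda)/s\big). \tag{7}
$$

*Step 2: the norm in (5).* We have $\Gamma'(\lambda)=\sum_iZ_iy'(\lambda Z_i)$. The inequalities $uz'(u)\le|u|e^{-|u|}$ and $|v'(u)|\le Ce^{-|u|/2}$ give
$$
Z_iy'(\lambda Z_i)\le\varphi_i(\lambda):=C\sum_{l=1}^m|x_{il}|e^{-\lambda|x_{il}|/2},\qquad\int_0^\infty\varphi_i\,d\lambda\le C.
$$
We use this bound for $i\le L$. For $i>L$ we have $|\lambda Z_i|\le r$, so $Z_iy'(\lambda Z_i)\le Z_i/2+C\lambda d_i^2$. The $Z_i$ are independent, centered and bounded in absolute value by $rd_i$. Hoeffding's inequality therefore gives $\|\sum_{i>L}Z_i\|_s\le C\sqrt s\,\omega_L$. Hence
$$
\|\Gamma'(\lambda)_+\|_s\le\sum_{i\le L}\varphi_i(\lambda)+C\sqrt s\,\omega_L+C\lambda\omega_L^2. \tag{8}
$$

*Step 3: integration.* We integrate (8) against $e^{-ck(\lambda)/s}$. The term $\varphi_i$ appears only when $k(\lambda)\ge i$, so these terms contribute at most $C\sum_ie^{-ci/s}\le Cs$. Splitting the integral according to the value of $L$, the other terms contribute at most
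$$
C\sum_{L=0}^{n-1}e^{-cL/s}\int_0^\infty\big(\sqrt s\,\omega_L+\lambda\omega_L^2\big)e^{-c\lambda^2\omega_L^2/s}\,d\lambda\le Cs^2 .
$$
By (7), the right side of (5) is at most $Cs^2e^{-\eta b/2}e^{-\gamma s}$. For large $s$, this is at most $s^{-2}e^{-\gamma s}$. ∎

### A.2 Proof of Proposition 3.2

For $m=2$, the variables are symmetric and $p$ is a valid randomization $p$-value, so $C_2'=1$ works. Let $m\ge3$. We may condition on the zero-sum vectors. We may also discard zero vectors, since zero coordinates do not affect $p$. It is therefore enough to consider collections of the form (4).

For $a>0$, let $H_n(a)$ be the supremum of $a^{-\gamma}\Pr(p(Z)\le a)$ over such collections with at most $n$ variables. For the empty collection, $p=1$. Let $\bar H_n=\sup_{a>0}H_n(a)$. Since $p\ge2^{-n}$, $\bar H_n$ is finite. We must bound it uniformly in $n$.

A union of two disjoint sets with nonpositive sums has a nonpositive sum. Thus, for any set $E$ of coordinates,
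$$
p(x)\ge p(x_E)\,p(x_{E^c}). \tag{9}
$$
Fix a collection with at most $n$ variables, and let $a=e^{-s}$ with $s\ge s_0$, enlarging $s_0$ if needed. If there are fewer than $K$ variables, then $p(Z)>a$ always. Otherwise we cover the event $\{p(Z)\le a\}$ by three cases.

*Case 1: $J_1=0$.* By (9), $p(Z_2,Z_3,\dots)\le2a$. By independence, this case has probability at most
$$q\,(2a)^\gamma H_n(2a)=a^\gamma H_n(2a).$$

*Case 2: $B$ occurs.* By Lemma A.6, this case has probability at most $a^\gamma s^{-2}$.

*Case 3: $J_1=1$ and $B$ fails.* Fix $2b$ disjoint blocks in $\{2,\dots,K\}$, each of size $\ell=\lfloor(K-1)/(2b)\rfloor\ge cs^{9/10}$. Call a block clean if $J_i=0$ for all its elements. When $B$ fails, at least $b$ blocks are clean. The probability of Case 3 is therefore at most
$$
\frac1b\sum_{\text{blocks }E}\Pr\big(J_1=1,\ E\text{ clean},\ p(Z)\le a\big). \tag{10}
$$

Fix a block $E$, and let $G=\#\{i\in E:Z_i\le d_1/r\}$. The $r$ entries $x_{i2},\dots,x_{im}$ sum to $d_i\le d_1$, so at least one of them is at most $d_1/r$. Given that $E$ is clean, $G$ thus stochastically dominates a Binomial$(\ell,1/r)$ variable. In particular, $G<\ell/(2r)$ has conditional probability at most $e^{-c\ell}$, and
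$$
\mathbb E\Big[\Big(1+\tbinom Gr\Big)^{-\gamma}\ \Big|\ E\text{ clean}\Big]\le C\ell^{-r\gamma}. \tag{11}
$$

If $J_1=1$, then $Z_1=-d_1$. Adding any $r$ of the variables counted by $G$ to $Z_1$ gives a nonpositive sum. Counting the empty set as well,
$$p(Z_{\{1\}\cup E})\ge2^{-\ell-1}\Big(1+\tbinom Gr\Big).$$
By (9), $p(Z)\le a$ then forces the $p$-value of the remaining variables to be at most $2^{\ell+1}a/(1+\binom Gr)$. Those variables are independent of the indices $I_i$ with $i\in\{1\}\cup E$. By (11), each summand in (10) is at most
$$
\frac{q^\ell}m\,\bar H_n\,(2^{\ell+1}a)^\gamma\,C\ell^{-r\gamma}\le C\bar H_n\,a^\gamma s^{-21/20}.
$$
Here we used $q\,2^\gamma=1$, and $0.9\,r\gamma>21/20$ by (3). The sum in (10) has $2b$ terms, so the same bound holds for Case 3 with $C$ doubled.

Adding the three cases and taking the supremum over collections gives
$$
H_n(a)\le H_n(2a)+C(1+\bar H_n)\,\big(\log(1/a)\big)^{-21/20}\qquad\text{for }a\le e^{-s_0}. \tag{12}
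$$
With this $C$, choose $s_1\ge s_0$ such that $C\sum_{l\ge0}(s_1+l\log2)^{-21/20}\le1/2$. This choice depends only on $m$.

For $a>e^{-s_1}$, we trivially have $H_n(a)\le e^{\gamma s_1}$. For smaller $a$, apply (12) repeatedly until the argument exceeds $e^{-s_1}$. This gives $\bar H_n\le e^{\gamma s_1}+(1+\bar H_n)/2$. Since $\bar H_n$ is finite, $\bar H_n\le2e^{\gamma s_1}+1$ for every $n$. ∎

### A.3 Proof of Proposition 3.1

By Lemma A.1, it suffices to study the event (1) with $\boldsymbol\kappa$ in place of $S$.

**Part 1.** Use Example S or Example H, and let $t\to\infty$. Order the contrasts by decreasing magnitude. Let $\chi_i=1$ if the $i$-th is negative, and $\chi_i=0$ otherwise. By Lemma A.2, the $\chi_i$ converge in law to independent Bernoulli$(1-q)$ variables.

The limiting values of $R$ are almost surely distinct. Hence, with probability tending to one, each magnitude exceeds the sum of all smaller ones. On that event, a nonempty subset has a nonpositive sum exactly when its element of largest magnitude is negative. Therefore
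$$
2^np(\boldsymbol\kappa)=1+\sum_{i=1}^n\chi_i2^{n-i},\qquad 2^np(-\boldsymbol\kappa)=1+\sum_{i=1}^n(1-\chi_i)2^{n-i}.
$$
The test rejects if one of these integers is at most $j$. Both cannot be, since their sum is $2^n+1>2j$. The first equals $l+1$ with limiting probability $m^{-n}r^{n-\beta(l)}$, and the second does so with limiting probability $m^{-n}r^{\beta(l)}$. Summing over $l<j$ gives $\Lambda_{n,m}(\alpha)$.

Let $2^h$ be the largest power of two not exceeding $j$, so that $2^h>2^{n-2}\alpha$. Then
$$\Lambda_{n,m}(\alpha)\ge m^{-n}\sum_{l<2^h}r^{n-\beta(l)}=q^{n-h}=(2^{h-n})^\gamma\ge(\alpha/4)^\gamma .$$

**Part 2.** Here $j=1$, so the test rejects exactly when all contrasts have the same sign. This has probability $\pi^n+(1-\pi)^n$, where $\pi=\Pr(\kappa>0)$. (The same calculation underlies the intervals of Kuchibhotla, Balakrishnan and Wasserman, 2024.) A zero-sum vector has at most $r$ positive entries and at most $r$ negative entries, so $1-q\le\pi\le q$. By convexity, the probability is at most $q^n+(1-q)^n$. Part 1 gives the reverse inequality.

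**Part 3.** Both $\kappa$ and $-\kappa$ are $m$-mixable. By (1) and Proposition 3.2, the size is at most $2C_m'(\alpha/2)^\gamma$. ∎

### A.4 Proof of Proposition 4.1

In Examples S and H, control outcomes are independent of the covariates. Given the covariates, and when no neighbor is shared, the contrasts are independent and have exactly the conditional laws in (2). Hence $S$ converges to $\boldsymbol\kappa$ in total variation as $N_0\to\infty$.

By Lemma A.2, the total variation distance between $\boldsymbol\kappa$ and $(\sigma_ie^{tR_i})_{i\le n}$ tends to zero as $t\to\infty$, where the pairs $(\sigma_i,R_i)$ are independent copies of $(\sigma,R)$. Condition on the $R_i$. The sign vectors that place $(\sigma_ie^{tR_i})_{i\le n}$ in $\mathcal R$ form an increasing set $\mathcal U\subseteq\{-1,1\}^n$.

Let $Q_\pi$ be the law of $n$ independent signs, each positive with probability $\pi$. Since the $R_i$ have a density, $Q_{1/2}(\mathcal U)\ge a$ almost surely. It remains to show that
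$$Q_q(\mathcal U)\ge Q_{1/2}(\mathcal U)^\gamma .$$

This is a known inequality for increasing events (Grimmett, 1999, Chapter 2), and we recall its proof. It is trivial for $\gamma=1$. For $\gamma<1$, use induction on $n$. The two sections of $\mathcal U$ along the last coordinate have $Q_{1/2}$-measures $u_-\le u_+$. It suffices to show that
$$qu_+^\gamma+(1-q)u_-^\gamma\ge\Big(\frac{u_++u_-}2\Big)^\gamma=q(u_++u_-)^\gamma.$$
By homogeneity we may take $u_+=1$. The function $u\mapsto q+(1-q)u^\gamma-q(1+u)^\gamma$ vanishes at $0$ and $1$. Its derivative has the sign of $1-q-q\,(u/(1+u))^{1-\gamma}$, which is decreasing in $u$. The function is therefore nonnegative on $[0,1]$. ∎
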